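# The Minimax Risk of Learning from Positive and Unlabeled Data with Known, Hidden or Estimated Propensity Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard guarantee for learning from positive and unlabeled data with a selection bias requires a bounded cost function and exact propensity scores that stay away from zero. This paper removes these three requirements. For hypothesis spaces of a given finite size, we determine the minimax excess risk up to universal constants, at every confidence level from 95% to exponentially high. One formula covers every cost function and every convex family of distributions on a finite set of propensity scores. The learner may see the scores of all examples, only those of the labeled examples, or only estimates. For the mean square error, the optimal rate is the square of the rate available to propensity-weighted risk minimization, and errors in the scores enter only at second order. The scores of unlabeled examples, which propensity weighting ignores, can improve the rate by a logarithmic factor for the log loss and by a polynomial factor for the exponential loss.

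## 1 Introduction

In positive and unlabeled (PU) data, only some positive examples carry a label, and they are rarely a uniform sample. A fraud register, for instance, lists the cases that someone chose to audit. Bekker, Robberechts and Davis [1] modeled this with the *Selected At Random* (SAR) assumption: a positive example with attributes $x$ is labeled with probability $e(x)$, its *propensity score*. They proposed minimizing a propensity-weighted empirical risk and gave a generalization bound for finite hypothesis spaces. Coudray et al. [2] later obtained nearly optimal bounds for the zero-one loss in terms of the smallest propensity score.

These results leave three questions open:

- What is achievable when some scores are tiny, or when the cost is curved or unbounded?
- The weighted risk uses only the scores of labeled examples. Does this lose anything?
- How much harm do inaccurate scores necessarily cause?

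We answer these questions with a single quantity $\varepsilon$, defined from the cost function and from what the learner can see of the labeling mechanism. We construct a learner whose excess risk is at most a constant times $\varepsilon$ (Proposition 1), and show that no learner does better (Proposition 2). We then evaluate $\varepsilon$ for known, partly hidden and estimated scores (Propositions 3–5).

## 2 Preliminaries

An example has attributes $x$, a class $y\in\{0,1\}$ and a label indicator $s\le y$. Predicting $a$ for class $y$ costs $\delta_y(a)\in[0,\infty)$. The prediction space is arbitrary, and the costs need only be measurable. The *Bayes cost*
$$B(p)=\inf_a\,[\,p\,\delta_1(a)+(1-p)\,\delta_0(a)\,]$$
is concave and continuous on $[0,1]$. We exclude the trivial case in which it is affine. We use four running examples.

| Cost | $\delta_1(a)$ | $\delta_0(a)$ | $B(p)$ |
|---|---|---|---|
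| Mean absolute error (MAE), $a\in[0,1]$ | $1-a$ | $a$ | $\min(p,1-p)$ |
| Mean square error (MSE), $a\in[0,1]$ | $(1-a)^2$ | $a^2$ | $p(1-p)$ |
| Log loss, $a\in(0,1)$ | $-\ln a$ | $-\ln(1-a)$ | binary entropy |
| Exponential loss, $a\in\mathbb R$ | $\exp(-a)$ | $\exp(a)$ | $2\sqrt{p(1-p)}$ |

The risk of a predictor $h$ is its expected cost $R(h)$. Its *excess risk* is $R(h)-\min_{h'\in\mathcal H}R(h')$. The hypothesis space $\mathcal H$ has at most $M$ elements and need not contain a correct model. A learner may predict outside $\mathcal H$. It may also predict a finite mixture, whose cost is the average cost. For convex costs, including the four above, the mixture can be replaced by its mean.

Throughout, $M\ge2$, there are $n$ examples, and the failure probability satisfies $\exp(-n)\le\eta\le1/20$. We write
$$m=\max(1,\lfloor\log_4M\rfloor),\qquad \ell=\ln\frac1\eta,\qquad \rho=\frac\ell m,\qquad r=\frac{m+\ell}n\asymp\frac{\ln(M/\eta)}n .$$
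The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

Proposition 2 of [1] bounds the difference between the true and the weighted risk by $\delta_{\max}\sqrt{\ln(M/\eta)/(2n)}$. As printed, it lacks a factor $1/e_{\min}$, because the weighted costs vary over a range of up to $\delta_{\max}/e_{\min}$. For example, take the MAE, the single hypothesis $1/4$, and $n\geq2$ positive examples with score $1/n$. With probability at least $1/4$ nothing is labeled, and the two risks then differ by $1/2$. With the factor restored, the argument of [1] gives an excess risk of order
$$\frac{\delta_{\max}}{e_{\min}}\sqrt r .\tag{1}$$
This is the guarantee that we improve.

## 3 Labeling Models for PU Learning

We first separate the labeling mechanism from what the learner knows about it.

**Definition 1 (Labeling Model).** A labeling model consists of a finite set $\Theta$ of *profiles* $\theta=(e,c,d)$ and a nonempty closed convex set $\mathcal N$ of distributions on $\Theta$. Here $e\in[0,1]$ is the propensity score. The value $c$ is visible for every example, including test examples. The value $d$ is disclosed only for labeled examples.

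A distribution of $(x,\theta,y,s)$ *follows the model* if the law of $\theta$ lies in $\mathcal N$ and $\Pr(s=1\mid x,\theta,y)=ye$. The learner knows the model and observes $(x,c,o)$, where $o=d$ if $s=1$ and $o=\bot$ otherwise.

The data is SAR when $\theta$ is a function of $x$. Three models are of particular interest.

- **Known scores:** $c=e$.
- **Hidden scores:** $c$ is constant and $d=e$. This is exactly the information used by the estimators of [1, 2].
- **Estimated scores:** an estimate $\hat e$ is shown in place of $e$, and $\mathcal N$ limits its average error.

No constant below depends on the size of $\Theta$.

## 4 Learning with a Given Labeling Model

Learning is hard when two explanations of a group of examples call for different predictions but produce similar observations.

A *local law* $z$ is a distribution of $(\theta,y)$ under which $c$ is constant. It determines a class probability $p_z$ and a distribution $P_z$ of the observation $o$.

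**Definition 2 (Dilemma).** A dilemma $(\alpha,z_0,z_1)$ consists of a weight $\alpha\in[2^{-m},1/2]$ and two local laws with the same $c$. Write $z_t=(1-t)z_0+tz_1$, $p_t=p_{z_t}$ and $P_t=P_{z_t}$. The *stake* and the *evidence* of the dilemma are
$$J=B(p_\alpha)-(1-\alpha)B(p_0)-\alpha B(p_1),$$
$$G=1-\sum_o\Big[(1-\alpha)P_0(o)^{\frac1{1+\rho}}+\alpha P_1(o)^{\frac1{1+\rho}}\Big]^{1+\rho}.$$

The quantity $-\ln(1-G)$ is Gallager's function from channel coding [3].

**Definition 3 (Critical Risk).** A finitely supported distribution over dilemmas is *admissible* if the law of $\theta$ under $\mathbb E[z_\alpha]$ lies in $\mathcal N$. The critical risk is the following supremum over admissible distributions:
$$\varepsilon=\sup\Big\{\mathbb E[J]\;:\;\mathbb E[G]\le\frac{\ln(1/\eta)}n\Big\}.$$

The next two propositions are the main result. All proofs are in the appendix.

**Proposition 1 (Excess Risk Bound).** For every cost function, labeling model and $\mathcal H$ with $|\mathcal H|\le M$, the learner of Section 5 has the following property. Given $n$ independent examples from any distribution that follows the model, with probability at least $1-\eta$,
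$$R(\hat h)\le\min_{h\in\mathcal H}R(h)+C\varepsilon ,$$
where $C$ is a universal constant.

The same bound holds for the average cost on $n$ fixed examples $(x_i,\theta_i,y_i)$, where only the independent labels $s_i$ are random, provided that the empirical law of the $\theta_i$ lies in $\mathcal N$.

The fixed-example version covers the setting of [1]: take $\mathcal N$ to consist of the empirical law of the known scores.

**Proposition 2 (Matching Lower Bound).** For every cost function, labeling model, $n$, $M$ and $\eta$, there are an attribute distribution and a space $\mathcal H$ with $|\mathcal H|\le M$ such that the following holds. For every learner, some SAR distribution with these attributes follows the model and gives, with probability greater than $\eta$,
$$R(\hat h)\ge\min_{h\in\mathcal H}R(h)+\varepsilon/C .$$

Thus $\varepsilon$ is the minimax excess risk for independent, identically distributed examples. The upper bound does not require SAR data, so the rate is unchanged if the scores also depend on unrecorded variables.

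To evaluate $\varepsilon$, let $\nu$ be a distribution of scores. For $0<\beta\le2$, define
$$\Psi_\beta(r)=\sup\big\{\mathbb E_\nu[v(e)^\beta]\;:\;0\le v\le1,\ \mathbb E_\nu[e\,v(e)^2]\le r\big\}.$$
For a constant score, $\Psi_\beta(r)=\min(1,r/e)^{\beta/2}$. In general,
$$\Psi_1(r)\le\sqrt{r\,\mathbb E_\nu[1/e]},\qquad \Psi_2(r)\le\inf_{t>0}\big[\nu(e<t)+r/t\big].$$

### 4.1 Case 1: Propensity Scores Known for All Examples

**Proposition 3 (Known Scores).** Let $c=e$ and $\mathcal N=\{\nu\}$. Then $\varepsilon\asymp\Psi_2(r)$ for the MSE and $\varepsilon\asymp\Psi_1(r)$ for the MAE. If all scores are at most $0.9$, then $\varepsilon\asymp\Psi_1(r)$ for the log loss and $\varepsilon\asymp\Psi_{1/2}(r)$ for the exponential loss. The upper bounds do not need this restriction.

Unlike (1), these rates involve neither $\delta_{\max}$ nor $e_{\min}$.

### 4.2 Case 2: Propensity Scores Known for Labeled Examples Only

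**Proposition 4 (Hidden Scores).** Let $c$ be constant, $d=e$ and $\mathcal N=\{\nu\}$. Then $\varepsilon\asymp\Psi_2(r)$ for the MSE and $\varepsilon\asymp\Psi_1(r)$ for the MAE. If all scores are at most $0.9$, then $\varepsilon\asymp\sqrt{\Psi_1(r)}$ for the exponential loss, and for the log loss
$$\Psi_1(r)+f\big(\Psi_2(\ell/n)\big)\lesssim\varepsilon\lesssim f\big(\Psi_1(r)\big),\qquad f(t)=t\ln\min(M,3/t).$$
Again, the upper bounds do not need the restriction.

Whether the scores of unlabeled examples matter therefore depends on the cost. For example, let $e$ be uniform on $\{i^2/(2n^2):1\le i\le n\}$, which makes (1) vacuous. For $\eta\le1/M$ and $r\le1/2$, the minimax rates are as follows.

| Scores | MAE | MSE | Log loss | Exponential loss |
|---|---|---|---|---|
| Known | $r^{1/3}$ | $r^{1/3}$ | $r^{1/3}$ | $r^{1/4}$ |
| Hidden | $r^{1/3}$ | $r^{1/3}$ | $r^{1/3}\ln\min(M,1/r)$ | $r^{1/6}$ |

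The example also shows why unbalanced dilemmas are needed. For the log loss with hidden scores, dilemmas with $\alpha=1/2$ yield only $r^{1/3}$. A symmetric two-point modulus thus gives the wrong rate.

The upper bounds in Propositions 3 and 4 extend to any $\nu$ on $[0,1]$. The learner discards labels at random so that each score is rounded down to a multiple of $1/n$. This replaces $\Psi_\beta(r)$ by at most $\Psi_\beta(r+1/n)\le2\Psi_\beta(r)$.

### 4.3 Case 3: Propensity Scores Estimated

Now the learner receives fixed estimates $\hat e>0$. It has a bound on their mean square relative error, but does not know where the errors occur.

**Proposition 5 (Estimated Scores).** Let $0\le\Delta\le1$, and suppose that $\Theta$ allows at least $e=\hat e$ and $e=(1-\Delta)\hat e$ for each value of $\hat e$. Let $\mathcal N$ consist of the laws with $\hat e\sim\nu$ and $\mathbb E[(e/\hat e-1)^2]\le\Delta^2$. Whether $\hat e$ is shown for all examples or only for the labeled ones,
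$$\varepsilon\asymp\Psi_2(r)+\Delta^2\ \text{ for the MSE},\qquad\varepsilon\asymp\Psi_1(r)+\Delta\ \text{ for the MAE}.$$

By comparison, the bias of the weighted risk in [1, Proposition 3] is of first order in the relative error for both costs.

#### Side Note on Selecting a Single Hypothesis

A better analysis of weighted risk minimization could not give these rates. Take the MSE, a constant score $e\ge1/n$, and the two constant hypotheses $1/4$ and $3/4$. Let $\Pr(y=1\mid x)=1/2\pm t$, so that the wrong hypothesis has excess risk $t$.

For $t=1/(8\sqrt{ne})$, the two sample distributions have Kullback–Leibler divergence at most $1/3$. By Pinsker's inequality, any rule that selects from $\mathcal H$ errs with probability at least $1/4$ under one of them. Selection thus costs order $(ne)^{-1/2}$, while Proposition 3 gives $(ne)^{-1}$ at fixed confidence. Likewise, the indistinguishable pair in Appendix E forces selection to pay order $\Delta$ instead of $\Delta^2$.

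## 5 A Learner That Attains the Bound

The learner keeps a weight for each hypothesis and updates it by betting on the next observation. List $\mathcal H$ as $h_1,\dots,h_M$, with repetitions if needed, and set
$$\lambda=\frac{n\varepsilon}\ell,\quad\kappa=\frac\rho{1+\rho},\quad\gamma=\min\Big(\kappa,\frac12\Big),\quad\tau=\min\Big(1,\frac1\rho\Big),\quad g(u)=1-u^{-\gamma}+\frac{\ln u}m .$$

**Initialization.** Choose *prices* $\omega:\Theta\to[0,\infty)$ such that
$$J\le\omega(z_\alpha)+\lambda G\ \text{ for every dilemma},\qquad\omega(\nu)\le2\varepsilon\ \text{ for every }\nu\in\mathcal N.\tag{2}$$
Here $\omega(z)$ and $\omega(\nu)$ denote expected prices. Choose also a finite set $A_0$ of predictions that attains $B(p)$ within $\varepsilon$ for every $p$. Such a set exists by continuity and compactness. Start with weights $W_j=1/M$ and counters $N_j=1$.

**Prediction.** In round $t$, let $w_j=W_j/\sum_kW_k$. For each $(x,c)$, choose a mixture $\hat h_t(x,c)$ on $A_0$ and *bets* $u_j(o)\ge1/2$, with $\sum_jw_ju_j(o)\le1$ for every $o$, such that
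$$\delta_y(\hat h_t(x,c))-\delta_y(h_j(x))\le\varepsilon+\Big(10+\frac2m\ln\frac1{w_j}\Big)\omega(\theta)+96\lambda\,\mathbb E[g(u_j(o))\mid\theta,y]\tag{3}$$
for all $j$, all $y$ and all $\theta$ compatible with $c$. This is a finite convex feasibility problem. Taking its minimum-norm solution makes the choice measurable.

**Update.** Read example $t$ and multiply each $W_j$ by $\big(\frac{1+u_j(o_t)}2\big)^\tau$, using the bets for $(x_t,c_t)$. If this leaves $W_j<1/(MN_j^2)$, double $W_j$ and increase $N_j$ by one.

**Output.** Return the uniform mixture $\hat h$ of $\hat h_1,\dots,\hat h_n$. For fixed examples, predict $\hat h_t(x_t,c_t)$ for example $t$.

Appendix B shows that (2) and (3) always have solutions. The prices let the learner use a constraint on the average profile without seeing individual profiles. The doubling keeps each weight away from zero, which controls both the size of the bets and the factor $\ln(1/w_j)$.

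## 6 Related Work

The closest result is that of Coudray et al. [2]. They consider the zero-one loss, scores disclosed for labeled examples, and a class of VC dimension $V$ that contains the Bayes classifier. They bound the expected excess risk by order $\sqrt{V/(ne_{\min})}$, obtain a faster rate under a margin condition, and prove nearly matching lower bounds. For finite classes without a margin condition, our MAE result replaces their rate by the optimal one for each score distribution. We do not treat infinite classes or margin conditions.

Mansouri and Ben-David [4] give sample complexity bounds for PU classification in several sampling models. Van Rooyen and Williamson [5] study learning through a known corruption. Wu, Grama and Szpankowski [6] characterize online mistake bounds under noisy labels by Hellinger gaps.

With fully labeled data, our question becomes model selection aggregation. The advantage of mixing over selecting is classical there. Audibert [7] gives sequential learners and lower bounds that reflect the curvature of the loss. Compton et al. [8] obtain optimal high-probability rates for well-specified density aggregation under the unbounded log loss.

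Several of our tools are borrowed:

- Describing a minimax rate by a modulus over pairs of distributions goes back to Donoho and Liu [9].
- Choosing predictions and updates jointly through a minimax problem is the exploration-by-optimization method [10]. Foster et al. [11] developed a high-probability form for bounded rewards.
- Shifting the update to a midpoint to obtain concentration follows van der Hoeven et al. [12].
- Replenishing small weights is related to fixed share [13], and dyadic telescoping is familiar from approximate convexity [14].
- The lower bound adapts the sphere-packing change of measure from channel coding [15].

To our knowledge, the characterization for general labeling models and the separation between known and hidden scores are new.

## 7 Conclusions

The critical risk determines, up to universal constants, how well one can compete with $M$ hypotheses from PU data. It improves on the guarantee for propensity weighting and quantifies the cost of hidden or inaccurate scores. The result has limits: it is a worst case over hypothesis spaces of a given size, the learner must know $\mathcal N$, and the constants are large. A version for each individual hypothesis space remains open.

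## Appendix A: Basic Inequalities

Let $D_a(P\|Q)=1-\sum P^{1-a}Q^a$, and let $H=D_{1/2}$ be the squared Hellinger distance. We use the following standard facts: $\sqrt H$ is a metric, $H$ is jointly convex, $0\le D_a\le a\,\mathrm{KL}$, and $\mathrm{KL}\le\chi^2$. They imply $H/2\le\mathrm{JS}\le2H$ for the Jensen–Shannon divergence.

A dilemma with $z_0=z_1$ is *trivial* and has $J=G=0$. Any law of $\theta$ is produced by a mixture of trivial dilemmas. Diluting with them shows that every admissible distribution satisfies
$$\mathbb E[J]\le\varepsilon\max(1,\,n\,\mathbb E[G]/\ell)\le\varepsilon+\lambda\,\mathbb E[G].\tag{4}$$
Also $0<\varepsilon<\infty$, since $B$ is bounded and a balanced dilemma with $p_0=0$, $p_1=1$ has positive stake.

**Lemma 1.** For a dilemma, write $H=H(P_0,P_1)$.

- (a) $G\ge\min(1,\rho)\,\alpha H$.
- (b) $(1-\kappa)G\le(1-\alpha)D_\kappa(P_0\|Q)+\alpha D_\kappa(P_1\|Q)$ for every distribution $Q$.
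- (c) If $\alpha=1/2$, then $G\le\min(1,2\rho)H$.
- (d) If $P_1\ge P_0/2$, then $G\le12\alpha H$.

*Proof.* Let $S_a=[(1-\alpha)P_0^a+\alpha P_1^a]^{1/a}$. These power means increase with $a$, the limit $S_0$ is the weighted geometric mean, and $G=1-\sum S_{1-\kappa}$.

(a) We have $1-\sum S_{1/2}=2\alpha(1-\alpha)H\ge\alpha H$. If $\rho\ge1$, then $S_{1-\kappa}\le S_{1/2}$. If $\rho<1$, Hölder's inequality gives $S_{1-\kappa}\le S_1^{1-\rho}S_{1/2}^\rho\le(1-\rho)S_1+\rho S_{1/2}$.

(b) The right side equals $1-\sum S_{1-\kappa}^{1-\kappa}Q^\kappa$. Apply the arithmetic–geometric mean inequality.

(c) First, $G\le1-\sum S_0=H$. Second, (b) with $Q=P_{1/2}$ gives $G\le\rho\,\mathrm{JS}\le2\rho H$.

(d) We have $G\le1-\sum S_0=D_\alpha(P_0\|P_1)\le\alpha\chi^2(P_0\|P_1)\le2(1+\sqrt2)^2\alpha H$. ∎

## Appendix B: Proof of Proposition 1

**Lemma 2.** Prices satisfying (2) exist.

*Proof.* Map each dilemma to the pair consisting of the law of $\theta$ under $z_\alpha$ and the number $J-\lambda G$. The convex hull of the image is compact. By (4), it is disjoint from the closed convex set $\mathcal N\times[2\varepsilon,\infty)$, so a hyperplane strictly separates the two sets.

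Their projections on the first coordinate intersect. The hyperplane is therefore the graph of an affine function, with the hull below it. On probability vectors, this function has the form $\nu\mapsto\omega(\nu)$, which gives (2). Trivial dilemmas on a single profile give $\omega\ge0$. ∎

The next lemma is the main step. It extends (2) from two alternatives with weights at least $2^{-m}$ to any number of alternatives with arbitrary weights. Put
$$D^+(P\|Q)=D_\gamma(P\|Q)+\frac{\mathrm{KL}(P\|Q)}m=\mathbb E_P\,g(P/Q).$$

**Lemma 3.** Let $z^1,\dots,z^M$ be local laws with the same $c$. Let $\pi$ and $w>0$ be probability vectors, and let $\bar z=\sum_j\pi_jz^j$. Then
$$B(p_{\bar z})-\sum_j\pi_jB(p_{z^j})\le\sum_j\pi_j\Big(10+\frac2m\ln\frac1{w_j}\Big)\omega(z^j)+48\lambda\Big[D^+(\pi\|w)+\sum_j\pi_jD^+(P_{z^j}\|P_{\bar z})\Big].$$

*Proof.* **Step 1: setup for two alternatives.** Take local laws $z_0,z_1$ with the same $c$, any $\alpha\in(0,1/2]$ and any distribution $Q$. Define $J$ as before, and let $\omega_i=\omega(z_i)$. Put
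$$\mathcal D=(1-\alpha)D_\gamma(P_0\|Q)+\alpha D_\gamma(P_1\|Q),$$
and let $\mathcal K$ be the same expression with $\mathrm{KL}$ in place of $D_\gamma$. We will show that
$$J\le8\omega(z_\alpha)+\frac2m\,\alpha\ln\frac1\alpha\cdot\min(\omega_1,12\lambda)+48\lambda\Big(\mathcal D+\frac{\mathcal K}m\Big).\tag{5}$$

Choose $k\ge1$ with $2^{-k}\le\alpha<2^{1-k}$. Put $b_i=2^iH(P_0,P_{2^{-i}})$. By convexity, $1\ge b_0\ge b_1\ge\cdots$.

The function $F(t)=[B(p_t)-B(p_0)]/t$ is nonincreasing. The stake of $(q,z_0,z_t)$ equals $qt[F(qt)-F(t)]$. In particular,
$$J\le\alpha[F(2^{-k})-F(1)].\tag{6}$$

Let $I(t)$ be the entropy of $P_t$ minus the corresponding weighted average of the entropies of $P_0$ and $P_1$. The same identity, applied to the entropy and telescoped, gives
$$I(2^{-k})=2^{-k}\sum_{i=0}^{k-1}2^{i+1}\,\mathrm{JS}(P_0,P_{2^{-i}})\ge2^{-k}\sum_{i=0}^{k-1}b_i .$$
Since $I$ is concave and $I(1)=0$, we have $I(\alpha)\ge I(2^{-k})/2$. Also $\mathcal K=I(\alpha)+\mathrm{KL}(P_\alpha\|Q)$. Hence
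$$\alpha\sum_{i=0}^{k-1}b_i\le4\mathcal K.\tag{7}$$

**Step 2: telescoping.** Split (6) into moves from $t$ to $qt$, going from $1$ down to $2^{-k}$. The first move has $q=2^{-\min(k,m)}$ if $\kappa\le1/2$, and $q=1/2$ otherwise. Later moves have $q=2^{-m}$, except that the last may be shorter. Each $(q,z_0,z_t)$ is then a dilemma. By (2), its move contributes at most
$$\frac\alpha{qt}\,\omega_0+\alpha\omega_1+\lambda\frac\alpha{qt}\,G(q,z_0,z_t).$$
The coefficients of $\omega_0$ sum to at most $\alpha2^{k+1}\le4$.

Consider the first move. If $\kappa\le1/2$, Lemma 1(b) and $q\ge\alpha/2$ give $(\alpha/q)G\le8\mathcal D$. If $\kappa>1/2$, then $D_\gamma=H$, and the triangle inequality gives $\alpha b_0\le2\mathcal D$. Lemma 1(c) then gives $(\alpha/q)G\le4\mathcal D$.

A later move starts at $t=2^{-i}\le1/2$. By Lemma 1(d), its last term is at most $12\lambda\alpha b_i$.

There is a second bound for such a move. Replace $z_1$ by the product law with class probability $p_1$ and the profile distribution of $z_0$. The stake is unchanged, and every mixture of the two laws now has price $\omega_0$. The move therefore also contributes at most $\frac\alpha{qt}\omega_0+12\lambda\alpha$. Taking the better bound, it contributes at most
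$$\frac\alpha{qt}\,\omega_0+\alpha\min(\omega_1,12\lambda)+12\lambda\alpha b_i .$$

There are at most $1+(k-1)/m\le1+\frac2m\ln\frac1\alpha$ later moves, and their starting indices are $m$ apart. When $i\ge m$, bound $b_i$ by the average of the preceding $m$ terms. A start with $i<m$ occurs only for $i=1$ and $\kappa>1/2$, and then $\alpha b_1\le2\mathcal D$. By (7), the sum of $\alpha b_i$ over later moves is thus at most $2\mathcal D+4\mathcal K/m$.

Adding the contributions and using $4\omega_0+2\alpha\omega_1\le8\omega(z_\alpha)$ proves (5).

**Step 3: many alternatives.** Restrict to the support of $\pi$. The probability vectors $\pi'$ with $\sum_j\pi'_jp_{z^j}=p_{\bar z}$ form a polytope whose vertices have at most two nonzero entries. Write $\pi$ as an average of vertices. Apply (5) with $Q=P_{\bar z}$ to each two-point vertex; one-point vertices have stake zero. Since $t\ln(1/t)$ is nonnegative and concave on $[0,1]$, the left side of the lemma is at most
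$$\sum_j\pi_j\Big[8\omega(z^j)+\frac2m\ln\frac1{\pi_j}\cdot\min(\omega(z^j),12\lambda)+48\lambda D^+(P_{z^j}\|P_{\bar z})\Big].$$
With $a_j=\ln(w_j/\pi_j)$, we have $\ln(1/\pi_j)\le\ln(1/w_j)+1+(a_j-1)_+$. Moreover,
$$\sum_j\pi_j(a_j-1)_+\le\sum_j\pi_j(\exp(a_j)-1-a_j)\le\mathrm{KL}(\pi\|w).$$
Bound the minimum by $12\lambda$ where it multiplies $(a_j-1)_+$, and by $\omega(z^j)$ elsewhere. The lemma follows. ∎

**Lemma 4.** The system (3) has a solution.

*Proof.* The variables range over a compact convex set, and there are finitely many continuous convex constraints. By the minimax theorem, it suffices to satisfy each fixed average of the constraints. Such an average is given by a law $\pi$ of $j$ and local laws $z^j$.

Choose a prediction in $A_0$ that is $\varepsilon$-optimal for $p_{\bar z}$. The averaged left side of (3) is then at most $\varepsilon+B(p_{\bar z})-\sum_j\pi_jB(p_{z^j})$. Choose the bets
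$$u_j(o)=\frac12\Big(1+\frac{\pi_j}{w_j}\cdot\frac{P_{z^j}(o)}{P_{\bar z}(o)}\Big),$$
with $u_j(o)=1$ if $P_{\bar z}(o)=0$. They satisfy $\sum_jw_ju_j(o)=1$.

The map $a\mapsto g(\exp a)$ is increasing and concave. Hence $g(\frac{1+ab}2)\ge g(\sqrt{ab})\ge\frac12g(a)+\frac12g(b)$ for $a,b>0$. It follows that
$$\mathbb E\,g(u_j(o))\ge\frac12D^+(\pi\|w)+\frac12\sum_j\pi_jD^+(P_{z^j}\|P_{\bar z}),$$
and Lemma 3 completes the proof. ∎

**Proof of Proposition 1.** Fix a hypothesis $h_j$ of smallest risk, which we may assume is finite. Let $u_t$ be its realized bet in round $t$, let $\bar u_t=(1+u_t)/2$, and let $N$ be its final counter. Write $\mathbb E_t$ for expectation given the rounds before $t$.

*Weights.* By Jensen's inequality, the multiplicative update does not increase the total weight. All doublings together add at most $\sum_{i\ge1}i^{-2}<2$. The total weight therefore stays below $3$.

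Since $\bar u_t^\tau\ge3/4$, every round starts with $W_j\ge1/(MN_j^2)$. Writing $T_t$ for the value of $\ln(1/w_j)$ in round $t$, we get
$$-\ln2\le\ln u_t\le T_t\le\ln(3MN^2)\le4m+2\ln N.\tag{8}$$
The final weight is $M^{-1}2^{N-1}\prod_t\bar u_t^\tau\le3$, and $\ln(6M)\le5m$. Hence
$$U:=\sum_t\ln\bar u_t\le(5m-N\ln2)/\tau.\tag{9}$$

*The power part of $g$.* The partial products of $u_t^{-\gamma}\exp(\mathbb E_t[1-u_t^{-\gamma}])$ form a nonnegative supermartingale. We also have $u_t\le\bar u_t^2$ and $\gamma/\tau\le\rho$. By Markov's inequality and (9), with probability at least $1-\eta^2$,
$$\sum_t\mathbb E_t[1-u_t^{-\gamma}]\le2\ell+2\gamma U\le12\ell.\tag{10}$$

*The logarithmic part of $g$.* Fix an integer $i\ge1$ and put $\mu=1/(5im)$. For $|a|\le im$,
$$2\ln\cosh(a/2)\ge\tfrac15\min(a^2,|a|)\ge\mu a^2 .$$
With $a=\ln u_t$ we have $2\ln\bar u_t=a+2\ln\cosh(a/2)$. Whenever $T_t\le im$, it follows that
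$$\bar u_t^{-2\mu}\le\exp(-\mu a-\mu^2a^2)\le1-\mu\ln u_t .$$
The condition $T_t\le im$ is determined before round $t$. So the partial products of $\bar u_t^{-2\mu}\exp(\mu\,\mathbb E_t\ln u_t)$, taken over the rounds that satisfy it, form a nonnegative supermartingale. Except with probability $\eta^{2i}$, the event $\max_tT_t\le im$ therefore implies
$$\sum_t\mathbb E_t\ln u_t\le2U+10\rho\,(im)^2 .$$

Take a union bound over $i$. By (8), some $i$ satisfies $\max_tT_t\le im\le5m+2\ln N$. By (9) and $\rho\le1/\tau\le\ell$, we have $2U\le10m\ell-\rho N$. Together with (10), this gives
$$\sum_t\mathbb E_t\,g(u_t)\le\ell\Big[522+\frac{80\ln^2N-N}{m^2}\Big].\tag{11}$$
The total failure probability is at most $\eta^2+\sum_{i\ge1}\eta^{2i}\le\eta$.

*Conclusion.* Apply $\mathbb E_t$ to (3) and sum over $t$. By (2), the expected prices sum to at most $2n\varepsilon$. By (8), their coefficients are at most $22+(\ln N)^2/m^2$. Using (11) and $\lambda\ell=n\varepsilon$, we obtain
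$$R(\hat h)-R(h_j)\le\varepsilon\Big[C_1+\frac{C_2\ln^2N-96N}{m^2}\Big]$$
with universal $C_1,C_2$. The bracket is bounded above uniformly in $N,m\ge1$.

For fixed examples the proof is the same, with $\mathbb E_t$ averaging over $s_t$ only. ∎

## Appendix C: Proof of Proposition 2

Put $\epsilon_0=10^{-3}$. By dilution, there is an admissible distribution with $\mathbb E[G]\le\epsilon_0\ell/n$ and $\bar J:=\mathbb E[J]\ge\epsilon_0\varepsilon/2$.

**Step 1: the worlds.** The attribute $x_0$ consists of a random dilemma and $M$ bits $\sigma_1,\dots,\sigma_M$. Given the dilemma, the bits are independent with mean $\alpha$. In world $j$, draw $(\theta,y)$ from $z_{\sigma_j}$.

Every world follows the model, and $c$ is the same function of $x_0$ in all of them. Let $R_j$ be the risk in world $j$ and let $R_j^*=\mathbb E\,B(p_{\sigma_j})$. Choose $h_j$ with $R_j(h_j)\le R_j^*+\bar J/16$.

**Step 2: a predictor is good in few worlds.** Call $h$ *good* in world $j$ if $R_j(h)-R_j^*<\bar J/4$. Fix any $L=2^m$ worlds, and let $t$ be the average of their bits. The average of $R_j(h)-R_j^*$ over these worlds is at least
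$$\mathbb E\big[B(p_t)-(1-t)B(p_0)-tB(p_1)\big]\ge\mathbb E\Big[J\min\Big(\frac t\alpha,\frac{1-t}{1-\alpha}\Big)\Big],$$
where the inequality uses concavity. Given the dilemma, the minimum has expectation
$$1-\frac{\mathbb E|t-\alpha|}{2\alpha(1-\alpha)}\ge1-\frac1{2\sqrt{L\alpha(1-\alpha)}}\ge1-\frac1{\sqrt2}>\frac14 .$$
So every predictor is good in at most $L-1\le2^{-m}M$ worlds.

**Step 3: change of measure.** Let $P^j$ be the law of $(x_0,o)$ in world $j$. Let $Z=1-\mathbb E[G]$, and define the distribution
$$Q(x_0,o)=\Pr(x_0)\,S_{1-\kappa}(o)/Z,$$
using the power mean of the dilemma in $x_0$.

Let $E_j$ be the event that the learner's output is good in world $j$. Any internal randomness is treated as an independent seed. By Step 2, some $j$ has $Q^{\otimes n}(E_j)\le2^{-m}$.

Averaging over $\sigma_j$ gives $\sum(P^j)^{1-\kappa}Q^\kappa=Z^{1-\kappa}$. The distribution $V\propto(P^j)^{1-\kappa}Q^\kappa$ therefore satisfies
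$$\mathrm{KL}(V\|P^j)+\rho\,\mathrm{KL}(V\|Q)=\ln(1/Z)\le2\epsilon_0\ell/n .$$
For samples of size $n$, the first divergence is thus at most $2\epsilon_0\ell$ and the second at most $2\epsilon_0m$.

The binary divergence satisfies
$$\mathrm{kl}(\tfrac34\|2^{-m})\ge m/10,\qquad\mathrm{kl}(\tfrac14\|2\eta)\ge\ell/4-0.736\ge0.004\,\ell .$$
By data processing, the first inequality forces $V^{\otimes n}(E_j)<3/4$. The second then forces the complement of $E_j$ to have probability greater than $2\eta$ in world $j$.

**Step 4: making the data SAR.** Steps 2 and 3 evaluate $B$ at finitely many points. Truncating the costs at a large enough $T$ leaves $B$ unchanged at those points. Their conclusion therefore also holds when the learner is charged only the truncated cost.

Append independent attributes $k$, uniform on $\{1,\dots,K\}$, and $\xi$, uniform on $[0,1)$. They only supply the learner with randomness, so the conclusion persists for every $K$.

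Let $\Phi_j(x_0,\cdot)$ map the uniform distribution to $z_{\sigma_j}$. For shifts $\phi\in[0,1)^K$, define world $(j,\phi)$ by
$$(\theta,y)=\Phi_j(x_0,\ \xi+\phi_k\bmod1).$$
This world is SAR. The law of $(x_0,\theta,y)$ is unchanged, so it follows the model and $h_j$ has the same risk as before.

Now draw the shifts independently and uniformly. With probability at least $1-n^2/K$, the sampled values of $k$ are distinct. On this event, the sample has the same law as in world $j$.

Given the sample, the shifts of unsampled $k$ remain independent and uniform. The truncated risk of the output is an average of $K$ terms in $[0,T]$, one for each $k$. For unsampled $k$, these terms are independent, and their means are their values in world $j$. By Chebyshev's inequality, the truncated risks in worlds $j$ and $(j,\phi)$ differ by at most $\bar J/16$, with probability tending to one as $K\to\infty$, uniformly over learners.

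Fix $K$ so that the two exceptional probabilities sum to less than $\eta$. Then some $\phi$ gives excess risk at least $\bar J/8\ge\epsilon_0\varepsilon/16$ with probability greater than $\eta$. ∎

## Appendix D: Proof of Proposition 3

We first collect facts that are also used in Appendix E. By Lemma 1(a), every distribution in the supremum of Definition 3 satisfies
$$\mathbb E[\alpha H(P_0,P_1)]\le r.\tag{12}$$
By Lemma 1(c) and (4), for admissible distributions with $\alpha=1/2$,
$$\mathbb E[H(P_0,P_1)]\lesssim r\quad\text{implies}\quad\varepsilon\gtrsim\mathbb E[J].\tag{13}$$
Rescaling $v$ gives $\Psi_\beta(Kr)\le K^{\beta/2}\Psi_\beta(r)$ for $K\ge1$. Allowing $v$ to be random given $e$ does not increase $\Psi_\beta$, because $v^\beta$ is concave in $v^2$.

With $b=|p_1-p_0|$, the stakes satisfy
$$J_{\rm MSE}\le\alpha b^2,\qquad J_{\rm MAE}\le2\alpha b,\qquad J_{\log}\le2\alpha b\ln\frac1\alpha,\qquad J_{\exp}\le4\sqrt{\alpha b}.\tag{14}$$
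The first bound is a direct computation. The second and fourth follow from Lipschitz and Hölder continuity of $B$. For the third, $J_{\log}$ is the mutual information between a bit $\sigma$ of mean $\alpha$ and a bit of mean $p_\sigma$. The latter can be simulated from an erasure channel that reveals $\sigma$ with probability $b$. So $J_{\log}$ is at most $b$ times the entropy of $\sigma$.

*Upper bounds.* With known scores, $H(P_0,P_1)\ge eb^2/8$. By (12), $v=\sqrt\alpha\,b$ satisfies $\mathbb E[ev^2]\le8r$. By (14), $J\lesssim v^\beta$ with the stated $\beta$. Hence $\varepsilon\lesssim\Psi_\beta(r)$.

*Lower bounds.* Take $v$ feasible for $\Psi_\beta(r)$. Draw $e\sim\nu$ and use the balanced dilemma with $p_1-p_0=v(e)/4$. Center it at $1/2$ for the MAE and MSE, and take $p_1=1$ for the other two costs. Substitution in $B$ gives $J\gtrsim v(e)^\beta$.

In every case $p_1\ge1/2$ and $ep_1\le0.9$, so $H\le\chi^2(P_0\|P_1)\le2e\,v(e)^2$. Now apply (13). ∎

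## Appendix E: Proofs of Propositions 4 and 5

A dilemma in which the score or its estimate is visible for all examples is also a dilemma when it is disclosed only for labeled ones, with the same stake and evidence. It therefore suffices to prove the upper bounds in the second model. Lower bounds carry over from the first.

**Upper bounds.** We treat both propositions together. For Proposition 4, set $\hat e=e$, $e/\hat e=1$ and $\Delta=0$. For $d$ in the support of $\nu$ and $i\in\{0,1\}$, let
$$a_i(d)^2=\mathbb E_{z_i}[y\,\mathbf 1\{\hat e=d\}],\qquad\tilde a_i(d)^2=\mathbb E_{z_i}[y\,(e/\hat e)\,\mathbf 1\{\hat e=d\}],$$
with nonnegative roots. Then $p_i=\sum_da_i(d)^2$ and $P_i(d)=d\,\tilde a_i(d)^2$. Define $V\ge0$ by
$$V(d)^2=\mathbb E\big[\alpha\,(a_1(d)-a_0(d))^2\big]/\nu(d),$$
and define $\tilde V$ in the same way from the $\tilde a_i$.

Admissibility and $\alpha\le1-\alpha$ give $\mathbb E[\alpha(a_0(d)^2+a_1(d)^2)]\le\nu(d)$, so $V\le1$. By (12), $\mathbb E_\nu[d\,\tilde V(d)^2]\le2r$.

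The reverse triangle inequality in $L^2(z_i)$ gives
$$\sum_d(a_i(d)-\tilde a_i(d))^2\le\mathbb E_{z_i}\big(\sqrt{e/\hat e}-1\big)^2\le\mathbb E_{z_i}(e/\hat e-1)^2 .$$
Applying it again, over the random dilemma, yields $\mathbb E_\nu(V-\tilde V)^2\le2\Delta^2$.

Since $V\le\min(1,\tilde V)+|V-\tilde V|$, the Cauchy–Schwarz inequality gives
$$\mathbb E[\alpha b]\le\sqrt2\,\mathbb E_\nu V\lesssim\Psi_1(r)+\Delta,\qquad\mathbb E[\alpha b^2]\le4\,\mathbb E_\nu V^2\lesssim\Psi_2(r)+\Delta^2 .$$
By (14), this proves the bounds for the MAE and MSE. Jensen's inequality gives the bound for the exponential loss.

For the log loss, (14) implies $J\le2f(\alpha b)$. The function $f$ is increasing and concave on $[0,1]$, with $f(0)=0$, so Jensen's inequality applies again. If only $\alpha=1/2$ is allowed, (14) gives $\mathbb E[J]\lesssim\Psi_1(r)$ instead, as claimed in Section 4.2.

**Lower bounds in Proposition 4.** The terms $\Psi_1(r)$ and $\Psi_2(r)$ come from Proposition 3.

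For the exponential loss, take $v$ feasible for $\Psi_1(r)$. Use a single balanced dilemma with $e\sim\nu$ under both laws. Under $z_1$, all examples are positive. Under $z_0$, an example is negative with probability $v(e)/4$. Then $J\gtrsim\sqrt{\mathbb E_\nu v}$, and
$$\chi^2(P_0\|P_1)=\frac1{16}\Big(\mathbb E_\nu[ev^2]+\frac{(\mathbb E_\nu[ev])^2}{1-\mathbb E_\nu e}\Big)\le r .$$
Now apply (13).

For the log loss, let $v$ attain $\psi=\Psi_2(\ell/n)$, and put $\alpha=\max(2^{-m},\psi/2)$. Under $z_0$, all examples are negative. Under $z_1$, give probability $\nu(e)v(e)^2/(2\alpha)$ to being positive with score $e$. Under both laws, give the negative examples scores distributed in proportion to $\nu(e)(1-v(e)^2/2)$.

Under $z_\alpha$ the score then has law $\nu$, so this dilemma is admissible. Its stake is
$$J=B(\alpha p_1)-\alpha B(p_1)\ge\alpha p_1\ln\frac1\alpha=\frac\psi2\ln\frac1\alpha\gtrsim f(\psi).$$
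The labeling probability under $z_1$ is $q=\mathbb E_\nu[ev^2]/(2\alpha)\le0.9$. Bounding the power mean at $o=\bot$ from below by the geometric mean gives
$$G\le1-(1-q)^\alpha\le10\alpha q\le5\ell/n .$$
Now apply (4).

**Lower bounds in Proposition 5.** Taking $e=\hat e$ gives the $\Psi$ terms. For the other terms, draw $\hat e\sim\nu$ and use the balanced dilemma
$$z_0:\ e=\hat e,\ \ p_0=\frac{1-\Delta}{2-\Delta};\qquad z_1:\ e=(1-\Delta)\hat e,\ \ p_1=\frac1{2-\Delta}.$$
This is admissible, and $P_0=P_1$, so $G=0$. The class probabilities are centered at $1/2$ and differ by at least $\Delta/2$. Hence $J\ge\Delta/4$ for the MAE and $J\ge\Delta^2/16$ for the MSE. ∎

**The example in Section 4.2.** Taking $v=\mathbf 1\{i/n\le r^{1/3}\}$ gives $\Psi_1(r)\ge\Psi_2(r)\gtrsim r^{1/3}$. Splitting at the same point and applying Cauchy–Schwarz gives
$$\Psi_1(r)\le r^{1/3}+\sqrt{r\,\mathbb E[e^{-1}\mathbf 1\{i/n>r^{1/3}\}]}\lesssim r^{1/3}.$$
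Finally, the choice $v=\sqrt r$ and Hölder's inequality give
$$r^{1/4}\le\Psi_{1/2}(r)\le r^{1/4}\big(\mathbb E[e^{-1/3}]\big)^{3/4}\lesssim r^{1/4}.$$
Since $\eta\le1/M$ implies $\ell/n\asymp r$, the table follows from Propositions 3 and 4.
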